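# The Price of an Adaptive Nature in Assistance Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an online assistance game, a human who sees a latent state and an assistant who sees only the human's action compete with the best joint policy in hindsight. If the states are fixed in advance, efficient agents can secure a $1-1/e$ fraction of this benchmark. We determine the fraction they can secure when nature adapts to past play and they share no secret randomness. Each game has an exact threshold, given by a one-round formula. Regret is at most logarithmic in the horizon $T$ below the threshold and linear above it. Over games with $N$ states, $M_H$ human actions and $M_A$ assistant actions, the reciprocal of the worst threshold is

$$\Theta\Big(\min\Big\{M_H,\ M_A,\ \log N\cdot\log\Big(2+\frac{\min\{M_A,N\}}{\log N}\Big)\Big\}\Big).$$

With polynomially large action sets, adaptivity therefore costs a factor $\Theta(\log^2N)$. The lower bound holds for computationally unbounded agents with $o(T)$ shared secret bits, and a polynomial-time algorithm with no shared randomness matches it. We also find the tight bound for communication games.

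## 1 Introduction

A person working with an assistant often chooses the next task in light of how earlier tasks went. A tester may deliberately choose the tasks that the pair handles worst. In both cases, the tasks depend on the history of the interaction.

A single learner protects itself against such dependence by randomizing. For two learners this is harder. The human has to know how the assistant will respond to each action, and whatever they tell each other through their actions is also visible to the environment.

Ananthakrishnan et al. [2026] introduced online assistance games and gave efficient algorithms against an *oblivious* nature, which fixes the states before play. They justified this restriction with a guessing game in which an *adaptive* nature holds the agents to a fraction $(M_H+1)/(2M_H)$ of the benchmark. That example excludes exact regret minimization. Their positive results, however, are already approximate, and the example leaves room for a guarantee of one half in every game. How much of the benchmark can the agents keep?

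This paper gives **an exact characterization of the fraction attainable against an adaptive nature, its worst-case value up to universal constants, and an efficient algorithm attaining that value.**

No constant fraction is attainable in general. With large action sets the answer is $\Theta(1/\log^2N)$. One logarithm comes from serving all $N$ states with one publicly known strategy. The other comes from the number of scales at which nature can make success rare. Our algorithm handles all scales together by mixing sampled policies with harmonic weights, and a random construction shows that this is optimal.

## 2 Related Work

Assistance games were formulated by Hadfield-Menell et al. [2016]. We use the online model and regret notion of Ananthakrishnan et al. [2026]. Their Appendix B is, to our knowledge, the only earlier treatment of an adaptive nature in this model. It identifies the obstacle: the agents' choices are independent given the history. Proposition B.1 shows that their bound is exact for their game, so a bound below one half requires different games. Bedaywi et al. [2026] study communication games with a known prior. Bubeck et al. [2020] encounter a related obstacle from adaptive adversaries in multiplayer bandits.

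The loss from independent randomization in a team is called the price of uncorrelation [Basilico et al., 2017; Celli and Gatti, 2018]. In general team games it can be polynomial in the size of the game. Our bounds determine it for a team consisting of an informed sender and a receiver (Section 7). Gossner and Tomala [2007] study concealed correlation in repeated games. Our accounting of secret bits uses the standard fact that public discussion cannot increase conditional mutual information [Maurer, 1993].

Several other ingredients are borrowed. The threshold formula is a condition in the style of Blackwell [1956]. Replacing shared randomness by a short list of samples goes back to Newman [1991], who lengthens the message, which our agents cannot do. Harmonic weights resemble precision sampling [Andoni et al., 2011]. Our efficient learner uses the concave relaxation of Si Salem et al. [2024], applied to assistance games by Ananthakrishnan et al. [2026]. The latter paper also announces policies through the human's actions, as is done in zero-delay coding [Weissman and Merhav, 2002].

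## 3 Model and Preliminaries

A game $G$ has a state space $\Theta$ of size $N$, action sets $\mathcal A_H$ and $\mathcal A_A$, and known rewards $r_\theta(h,a)\in[0,1]$. We abbreviate $k=M_H=|\mathcal A_H|$ and $m=M_A=|\mathcal A_A|$, and assume $k,m,N,T\ge2$. It is a *communication game* if rewards do not depend on $h$. Round $t$ proceeds as follows.

1. Nature, which knows the algorithms and the transcript $\tau_{t-1}=(\theta_s,h_s,a_s)_{s<t}$, chooses $\theta_t$.
2. The human sees $\theta_t$ and plays $h_t$.
3. The assistant sees $h_t$ and plays $a_t$. Both receive $r_{\theta_t}(h_t,a_t)$.

The agents may agree on a protocol beforehand. They have private random tapes $U_H$ and $U_A$, which are independent unless stated otherwise. Nature is computationally unbounded. Our algorithms work even if nature sees all coins used in earlier rounds. Our lower bounds hold even if both agents see the entire past transcript. Running times count arithmetic operations, including exponentials.

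For an assistant policy $\pi:\mathcal A_H\to\mathcal A_A$, let $V_\theta(\pi)=\max_h r_\theta(h,\pi(h))$. The best joint policy in hindsight earns
$$\mathrm{OPT}=\max_\pi\sum_{t=1}^TV_{\theta_t}(\pi).$$
We also write $u_\theta=\max_{h,a}r_\theta(h,a)$.

**Definition 3.1 (Assistance regret).** The $\alpha$-regret is $\mathbb E\big[\alpha\,\mathrm{OPT}-\sum_t r_{\theta_t}(h_t,a_t)\big]$, where $\mathrm{OPT}$ is evaluated on the realized states.

### 3.1 Correlated and Independent Play

If the assistant draws $\pi$ from a distribution $\lambda$ and the human knows the draw, they earn
$$V_\theta(\lambda)=\mathbb E_{\pi\sim\lambda}V_\theta(\pi).$$
If the human does not know the draw, only the response probabilities matter. Let $\mathcal X$ be the set of row-stochastic $k\times m$ matrices, which we call *response matrices*. A human who best-responds to $x\in\mathcal X$ earns
$$F_\theta(x)=\max_h\sum_a x(h,a)\,r_\theta(h,a).$$
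We identify a policy with its zero-one matrix, so that $F_\theta(\pi)=V_\theta(\pi)$.

**Definition 3.2 (Adaptive threshold).** The threshold $\rho(G)$ is the largest $\alpha\in[0,1]$ such that for every $\lambda$ there is an $x\in\mathcal X$ with
$$F_\theta(x)\ge\alpha V_\theta(\lambda)\qquad\text{for all }\theta\in\Theta.$$

A largest such $\alpha$ exists because $\mathcal X$ is compact.

## 4 Main Results and Techniques

The first theorem shows that sublinear $\alpha$-regret is possible exactly when $\alpha\le\rho(G)$.

**Theorem 4.1.** Let $G$ be any assistance game.

**(a)** For every $\varepsilon\in(0,1)$, there are algorithms whose $(\rho(G)-\varepsilon)$-regret against every adaptive nature is
$$O\big(k^2m^2\varepsilon^{-3}\log m\,\log(mT)\big).$$
Taking $\varepsilon=T^{-1/4}$ gives sublinear $\rho(G)$-regret.

**(b)** For every $\alpha\in(\rho(G),1]$ there is a $\gamma>0$ with the following property. For every $T$ and all algorithms whose tapes satisfy $I(U_H;U_A)\le K$ nats, some adaptive nature forces $\alpha$-regret at least $\gamma T-\sqrt{KT/2}$.

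In particular, a secret key of $o(T)$ bits does not move the threshold. Our main theorem determines how small the threshold can be. Define
$$\Gamma(k,m,N)=\min\Big\{k,\ m,\ \ln N\cdot\ln\Big(2+\frac{\min\{m,N\}}{\ln N}\Big)\Big\}.$$
We treat two classes of games together, with the following meaning of $\Gamma$.

| Class of games with parameters $k,m,N$ | $\Gamma$ |
|---|---|
| All assistance games | $\Gamma(k,m,N)$ |
| Communication games, where $m,N\ge2k$ | $\Gamma(k,\lfloor m/k\rfloor,\lfloor N/k\rfloor)$ |

**Theorem 4.2.** In each class, $\inf_G\rho(G)=\Theta(1/\Gamma)$, with universal constants. Moreover, there is a universal $C$ such that each class contains a game with zero-one rewards for which Theorem 4.1(b) holds with $\gamma=1/m$ whenever $C/\Gamma\le\alpha\le1$.

For example, if $m=N$ and $\ln^2N\le k\le\sqrt N$, the worst threshold in both classes is $\Theta(1/\log^2N)$. For smaller $k$ it is $\Theta(1/k)$, a fraction that the best single action pair already earns in hindsight.

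The algorithms of Theorem 4.1(a) need not be efficient. The worst-case guarantee can nevertheless be attained efficiently.

**Theorem 4.3.** In each class, there are $\mathrm{poly}(k,m,N,T)$-time algorithms whose $\alpha$-regret against every adaptive nature is at most $\mathrm{poly}(k,m)\log T$, for some $\alpha=\Omega(1/\Gamma)$. The human is deterministic, and the assistant uses neither reward feedback nor knowledge of $r$.

### 4.1 Central Challenges and Techniques

**Challenge 1: Playing without correlation (Section 5).** A no-regret learner proposes a distribution $\lambda$ over policies. Announcing a sample from $\lambda$ lets nature choose a state on which the sample fails. Keeping the sample private leaves the human unsure which action to take. We need one response matrix that approximates $\lambda$ multiplicatively on every state, including states where $V_\theta(\lambda)$ is tiny.

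**Challenge 2: Coordinating in public (Section 6).** The human must tell the assistant when the response matrix changes. With a fixed schedule, nature can place all valuable states in the announcement rounds. With a marker sequence, nature can try to induce the marker during ordinary play. We use a form of bit stuffing whose cost is charged to reward already earned.

## 5 Removing Correlation by Harmonic Rounding

This section treats the one-round problem of Definition 3.2.

### 5.1 The Rounding Scheme

**Proposition 5.1.** In each class, for every game and every $\lambda$, there is an $x\in\mathcal X$ with $F_\theta(x)\ge V_\theta(\lambda)/(C\Gamma)$ for all $\theta$, where $C$ is universal. If $\lambda$ is a product distribution over the coordinates $\pi(h)$, then $x$ can be computed deterministically in polynomial time.

*Proof sketch.* Let $L\approx\ln N$. Draw independent policies $\pi_L,\pi_{L+1},\dots$ from $\lambda$ and give $\pi_i$ weight $1/i$. Suppose rewards are zero or one, and a sample succeeds on $\theta$ with probability $p$. Except with probability about $1/N$, a success occurs by index $O(L/p)$, so it has weight $\Omega(p/L)$. This holds for all $p$ at once. About $\min\{m,N\}$ samples suffice, and normalizing their weights costs the second logarithm. Appendix B.1 gives the full proof for arbitrary rewards.

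### 5.2 Optimality of the Rounding

**Proposition 5.2.** Suppose $\Gamma\ge2000$, and let $\kappa=\lfloor\Gamma/2000\rfloor$. Each class contains a game with zero-one rewards and a distribution $\lambda$ with the following property. For every $x\in\mathcal X$, there are a state $\theta$ and a number $q\ge1/m$ such that
$$V_\theta(\lambda)\ge\kappa q/3\qquad\text{and}\qquad F_\theta(x)\le5q.$$

*Proof sketch.* A state is a random set of rewarding action pairs, with density $q$ chosen from $J$ dyadic scales. A uniformly random policy on $\kappa$ human actions earns about $\kappa q$. For a fixed $x$, the probability that a state holds $F_\theta(x)$ to $O(q)$ is at least
$$\exp\Big(-2\sum_{h,a}\min\{q,\ x(h,a)^2/q\}\Big).$$
An entry of $x$ contributes substantially only at scales near its own size. Some scale therefore has exponent $O(\kappa/J)$. Up to polynomial factors, $e^{O(\kappa/J)}$ states then defeat every $x$, which permits $\kappa\approx J\ln N$. The full proof is in Appendices A.2 and A.3.

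## 6 Decentralized Learning Against an Adaptive Nature

The human runs a learner, rounds its output, and occasionally announces the result. Fix $\varepsilon\in(0,1)$.

### 6.1 The Batched Learner

**Lemma 6.1.** Suppose states arrive in batches, and $\sum u_{\theta_t}\le B'$ within each batch. There is a deterministic learner that chooses a distribution before each batch and guarantees, on every sequence,
$$\sum_tV_{\theta_t}(\lambda_t)\ge\beta(1-\varepsilon)\,\mathrm{OPT}-B'k\ln m/\varepsilon$$
with $\beta=1$. Here $\lambda_t$ is the distribution for the batch containing $t$. For $\beta=1-1/e$, there is a polynomial-time learner with this guarantee that outputs product distributions.

Both learners are standard applications of multiplicative weights (Appendix B.2).

### 6.2 The Announcement Protocol

Suppose the human can round each output $\lambda$ of the learner to a matrix $x$ with $F_\theta(x)\ge\eta V_\theta(\lambda)$ for all $\theta$, where $\eta\le1$. Round the entries of $x$ down to multiples of $1/(mT)$, and put each row's leftover mass on a fixed action. This lowers each $F_\theta(x)$ by at most $1/T$. Name two human actions $0$ and $1$, and set
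$$c=km\lceil\log_2(mT+1)\rceil,\quad \ell=\Big\lceil\frac{\ln T}{\ln(1+\varepsilon)}\Big\rceil,\quad d=c+\ell+2,\quad B=\frac{dm}{\varepsilon}.$$

> **Human.** Repeat the following epoch until time $T$.
>
> 1. Obtain $\lambda$ from the learner and compute $x$. Play $0$, then $\ell+1$ ones, then a $c$-bit encoding of $x$. Set $\Phi=1/T$.
> 2. Play *ordinary rounds* until their values $u_{\theta_t}$ sum to at least $B$. In each, let $f_t=F_{\theta_t}(x)$ and let $h$ attain this value.
>    - If $h=1$ and $f_t>\Phi$, play $1$ and add $\varepsilon f_t$ to $\Phi$.
>    - If $h=1$ and $f_t\le\Phi$, play $0$ and reset $\Phi=1/T$. Call this a *skip*.
>    - If $h\ne1$, play $h$ and reset $\Phi=1/T$.
> 3. Give all states of the epoch to the learner as one batch.
>
> **Assistant.** In every round, sample an action from row $h_t$ of the stored matrix, which is initially arbitrary, using fresh coins. Count consecutive ones. When the count reaches $\ell+1$, read the next $c$ actions as a new matrix, store it, and restart the count.

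**Proposition 6.2.** Against every adaptive nature, this protocol has $(\eta\beta-3\varepsilon)$-regret $O(k^2m^2\varepsilon^{-3}\log m\,\log(mT))$.

*Proof sketch.* During a run of ones, $\Phi$ grows geometrically, so ordinary play never produces the marker. A skip costs about an $\varepsilon$ fraction of the value of the preceding run. An announcement is charged to the benchmark's gain in the preceding epoch. Appendix B.3 gives the details.

### 6.3 Putting It All Together

The lower bounds use one more lemma, proved in Appendix A.1.

**Lemma 6.3.** Let $\alpha\ge0$. Suppose some $\lambda$ satisfies $\max_\theta\big(\alpha V_\theta(\lambda)-F_\theta(x)\big)\ge\gamma$ for all $x\in\mathcal X$. If $I(U_H;U_A)\le K$, then nature can force $\alpha$-regret at least $\gamma T-\sqrt{KT/2}$.

**Proof of Theorem 4.1.** For (a), apply Proposition 6.2 with $\beta=1$, $\eta=\rho(G)$, and $\varepsilon/3$ in place of $\varepsilon$. For (b), since $\alpha>\rho(G)$, some $\lambda$ makes $\max_\theta(\alpha V_\theta(\lambda)-F_\theta(x))$ positive for every $x$. By continuity and compactness, its minimum $\gamma$ over $x$ is positive. Apply Lemma 6.3. ∎

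**Proof of Theorem 4.2.** Proposition 5.1 gives $\rho(G)=\Omega(1/\Gamma)$. If $\Gamma<2000$, the other claims are trivial for large $C$. Otherwise, the game of Proposition 5.2 has $\rho(G)\le15/\kappa=O(1/\Gamma)$. For $\alpha\ge30/\kappa$, the state supplied by that proposition satisfies $\alpha V_\theta(\lambda)-F_\theta(x)\ge5q\ge1/m$. Apply Lemma 6.3. ∎

**Proof of Theorem 4.3.** Use the efficient learner of Lemma 6.1 and the efficient rounding of Proposition 5.1, so that $\beta=1-1/e$ and $\eta=1/(C\Gamma)$. Apply Proposition 6.2 with $\varepsilon=\eta\beta/6$. Then $\alpha=\eta\beta/2$ and $1/\varepsilon=O(k)$. ∎

## 7 Discussion

The loss against an adaptive nature is information-theoretic. In the worst case, unlimited computation improves on harmonic rounding by only a constant factor.

The same bounds apply to the one-shot game in which nature chooses $\theta$ to minimize the team's reward. Its values with and without correlation are $\max_\lambda\min_\theta V_\theta(\lambda)$ and $\max_x\min_\theta F_\theta(x)$. Their ratio is $O(\Gamma)$ by Proposition 5.1. For the converse, take the game of Proposition 5.2, replace states with $V_\theta(\lambda)=0$ by copies of other states, and scale down each state's rewards so that all $V_\theta(\lambda)$ are equal. The ratio is then at least $\kappa/15$. Thus the worst-case price of uncorrelation is also $\Theta(\Gamma)$.

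**Limitations and Extensions.** We have not optimized the constants, the polynomial factors in the regret, or the rate at exactly $\alpha=\rho(G)$. The efficient algorithm matches the worst-case threshold, and may fall short of $\rho(G)$ in a particular game. Finally, our nature computes conditional distributions of the assistant's behavior. The lower bound therefore does not exclude cryptographic protocols against a computationally bounded nature.

## Appendix A. Lower Bounds

The standard inequalities used in the appendices are stated in Appendix C.

### A.1 Proof of Lemma 6.3

Let $\pi_t(h)$ be the assistant's response if the human plays $h$ in round $t$. The policy $\pi_t$ is a function of $(U_A,\tau_{t-1})$. Nature computes
$$x_t(h,a)=\Pr[\pi_t(h)=a\mid\tau_{t-1}]$$
and deterministically picks $\theta_t$ with $\alpha V_{\theta_t}(\lambda)-F_{\theta_t}(x_t)\ge\gamma$. This defines its strategy by induction on $t$.

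Put $I_t=I(h_t;\pi_t\mid\tau_{t-1})$. Given $\tau_{t-1}$, the reward is a $[0,1]$-valued function of $(h_t,\pi_t)$. Under the product of their conditional marginals, its mean is at most $F_{\theta_t}(x_t)$. Pinsker's and Jensen's inequalities give
$$\mathbb E\,r_{\theta_t}(h_t,a_t)\le\mathbb E\,F_{\theta_t}(x_t)+\sqrt{I_t/2}.$$

The action $h_t$ is a function of $(U_H,\tau_{t-1})$, and $a_t$ is a function of $(U_A,\tau_{t-1},h_t)$. By the chain rule and data processing,
$$\begin{aligned}I(U_H;U_A\mid\tau_{t-1})&=I(h_t;U_A\mid\tau_{t-1})+I(U_H;U_A\mid\tau_{t-1},h_t)\\&\ge I_t+I(U_H;U_A\mid\tau_t).\end{aligned}$$
Hence $\sum_tI_t\le K$, and Cauchy–Schwarz gives $\sum_t\sqrt{I_t/2}\le\sqrt{KT/2}$. Since $\mathrm{OPT}\ge\sum_tV_{\theta_t}(\lambda)$ on every realization, summing over $t$ proves the lemma. ∎

### A.2 A Small Family of Sets That Defeats Every Strategy

**Lemma A.1.** For integers $\kappa,J\ge1$, put
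$$b=264\cdot2^J\kappa,\qquad\Omega=[\kappa]\times[b],\qquad n=\kappa b,\qquad N_0=\lceil8J\kappa n\,e^{32\kappa/J}\rceil.$$
There is a list of $N_0$ pairs $(R,q)$, with $R\subseteq\Omega$ and $264/b\le q\le1/(2\kappa)$, that has the following property. For any nonnegative measures $\mu_1,\dots,\mu_\kappa$ on $\Omega$, each of mass at most $3$, some pair in the list satisfies
$$|R|\ge qn/2\qquad\text{and}\qquad\max_i\mu_i(R)\le5q.\tag{1}$$

*Proof.* Round each $\mu_i(\omega)$ up to a multiple of $1/n$. Each measure then has mass at most $4$, and there are at most $\binom{5n}{n}^\kappa\le2^{5n\kappa}$ rounded tuples. It suffices to handle these. Fix one.

*Choosing a scale.* Let $\mathcal Q=\{2^{-j}/\kappa:1\le j\le J\}$. For every $w\ge0$,
$$\sum_{q\in\mathcal Q}\min\{q,w^2/q\}=\sum_{q\in\mathcal Q,\,q\le w}q+\sum_{q\in\mathcal Q,\,q>w}\frac{w^2}{q}\le4w.$$
Define $E_i(q)=\sum_\omega\min\{q,\mu_i(\omega)^2/q\}$. The measures have total mass at most $4\kappa$, so some $q\in\mathcal Q$ satisfies
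$$\sum_iE_i(q)\le16\kappa/J.$$

*A random set at this scale.* Include each point in $R$ independently with probability $q$. Fix $i$. Call $\omega$ heavy if $\mu_i(\omega)>q$, and light otherwise. If there are $H$ heavy points, then $R$ misses all of them with probability $(1-q)^H\ge e^{-2qH}$, because $q\le1/2$.

The light points contribute to $\mu_i(R)$ a sum with mean at most $4q$ and variance $\sigma^2\le q\sum_{\omega\text{ light}}\mu_i(\omega)^2$. By Cantelli's inequality, this sum is at most $5q$ with probability at least
$$\frac1{1+\sigma^2/q^2}\ge\exp\Big(-\sum_{\omega\text{ light}}\frac{\mu_i(\omega)^2}{q}\Big).$$
Heavy and light points are sampled independently, so $\Pr[\mu_i(R)\le5q]\ge e^{-2E_i(q)}$. These events are decreasing in $R$. Harris's inequality therefore gives
$$\Pr\big[\max_i\mu_i(R)\le5q\big]\ge e^{-32\kappa/J}.$$
Since $qn\ge264\kappa$, the Chernoff bound gives
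$$\Pr[|R|<qn/2]\le e^{-33\kappa}\le\tfrac12e^{-32\kappa/J}.$$

*One list for all tuples.* Draw $q$ uniformly from $\mathcal Q$ and then draw $R$ as above. For each fixed tuple, (1) holds with probability at least $e^{-32\kappa/J}/(2J)$. Thus $N_0$ independent draws all fail with probability at most $e^{-4\kappa n}$. As $2^{5n\kappa}e^{-4\kappa n}<1$, some list works for every tuple. ∎

### A.3 Proof of Proposition 5.2

**Parameters.** Consider a triple $(k,m,N)$ with $\Gamma=\Gamma(k,m,N)\ge2000$. Set
$$\nu=\ln N,\qquad\Lambda=\ln\Big(2+\frac{\min\{m,N\}}{\nu}\Big),\qquad\kappa=\lfloor\Gamma/2000\rfloor,\qquad J=\lceil\Lambda/4\rceil.$$
Clearly $\kappa\le k$. We check that Lemma A.1 has $b\le m$ and $N_0\le N$.

Since $2^J\le2e^{\Lambda/4}$, we have $b\le0.264\,\Gamma e^{\Lambda/4}$. If $\min\{m,N\}\le\nu$, then $e^\Lambda\le3$, so $\Gamma e^{\Lambda/4}\le3m$. Otherwise,
$$\Gamma e^{\Lambda/4}\le\nu\Lambda e^{\Lambda/4}\le\nu e^\Lambda=2\nu+\min\{m,N\}\le3m.$$
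In both cases $b\le m$.

The inequality $\nu\Lambda\ge2000$ forces $N\ge6$. Hence $\Lambda\le\nu$, and so $\nu\ge44$. We have $32\kappa/J\le0.064\nu$ and
$$8J\kappa n=2112\,J2^J\kappa^3\le4224\,\nu e^{\nu/4}(\nu^2/2000)^3\le\nu^7e^{\nu/4}.$$
For $\nu\ge44$ we have $\nu^7\le e^{0.65\nu}$. Therefore $N_0\le\lceil e^{0.964\nu}\rceil\le N$.

**General games.** Take human actions $[k]$, assistant actions $[m]$, and one state for each listed pair. Duplicate states to reach $N$. In state $\theta=(R,q)$, the reward is $\mathbf 1\{(h,a)\in R\}$.

Under $\lambda$, let the values $\pi(h)$ be independent and uniform on $[b]$. Write $R_h=\{a:(h,a)\in R\}$. If $|R|\ge qn/2$, then
$$V_\theta(\lambda)=1-\prod_{h\le\kappa}\Big(1-\frac{|R_h|}{b}\Big)\ge1-e^{-q\kappa/2}\ge\frac{q\kappa}{3},\tag{2}$$
where the last step uses $q\kappa\le1/2$.

Given $x$ and $h\le\kappa$, let $\mu_h$ put mass $x(h,a)$ on $(h,a)$ for each $a\le b$. Then $F_{(R,q)}(x)=\max_h\mu_h(R)$. Lemma A.1 supplies the required state, and $q\ge264/b\ge1/m$.

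**Communication games.** Choose the parameters for the triple $(k,\lfloor m/k\rfloor,\lfloor N/k\rfloor)$, and let $p=\lfloor k/\kappa\rfloor$. The assistant actions are the pairs $(j,\omega)\in[p]\times\Omega$. The states are the triples $(j,R,q)$ with $j\in[p]$ and $(R,q)$ in the list. Action $(j',\omega)$ earns $\mathbf 1\{j'=j,\ \omega\in R\}$ in state $(j,R,q)$. There are $p\kappa b\le m$ actions and $pN_0\le N$ states. Pad with zero-reward actions and duplicate states.

Label $p\kappa$ of the human actions by pairs $(j,i)\in[p]\times[\kappa]$. Under $\lambda$, respond to $(j,i)$ with $(j,(i,a))$, where the values $a$ are independent and uniform on $[b]$. Other responses are arbitrary. The lower bound in (2) again holds whenever $|R|\ge qn/2$.

The entries of any $x\in\mathcal X$ sum to $k$. Hence some block $\{j\}\times\Omega$ receives total mass at most $k/p\le2\kappa$. Restrict the rows of $x$ to this block. Add them one at a time to the lightest of $\kappa$ measures, all initially zero. The lightest measure always has mass at most $2$, and a row has mass at most $1$, so each final measure has mass at most $3$. Each restricted row is dominated by one of these measures. Lemma A.1 now gives a state $(j,R,q)$ with $|R|\ge qn/2$ and $F_{(j,R,q)}(x)\le5q$. ∎

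## Appendix B. Missing Proofs

### B.1 Proof of Proposition 5.1

Let $s=1$ for general games and $s=k$ for communication games. Put
$$D=\lceil\min\{m,N\}/s\rceil,\qquad L=\lceil\ln(N/s)\rceil\ge1.$$

**Simple response matrices.** For any set $A$ of assistant actions, we can spread mass uniformly over $A$ in every row. In a communication game, we can instead divide $A$ as evenly as possible among the $k$ rows, and make each row uniform on its part. Rows with an empty part are arbitrary. In either case, if $A$ contains an action that attains $u_\theta$, the resulting matrix has value at least $u_\theta/\lceil|A|/s\rceil$ on $\theta$.

Choosing one optimal action per state has two consequences.

- Some $x^0$ satisfies $F_\theta(x^0)\ge u_\theta/D$ for all $\theta$.
- For any set of at most $s$ states, some $x^1$ satisfies $F_\theta(x^1)=u_\theta$ on that set.

Also, the matrix $y$ of marginals of $\lambda$ satisfies
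$$V_\theta(\lambda)\le\sum_{h,a}y(h,a)r_\theta(h,a)\le kF_\theta(y).$$
Thus $x^0$ and $y$ attain the factors $1/D$ and $1/k$.

**Harmonic rounding.** Let $\delta_\theta=V_\theta(\lambda)/(2L)$. States with $\delta_\theta=0$ can be ignored. Draw $\pi_L,\dots,\pi_{L+D-1}$ independently from $\lambda$. Call $\theta$ *bad* if
$$u_\theta\le(L+D)\delta_\theta\qquad\text{and}\qquad V_\theta(\pi_i)\le i\delta_\theta\ \text{ for all }i.$$
Suppose the first condition holds. Write $\delta=\delta_\theta$ and $Z=V_\theta(\pi)$ for $\pi\sim\lambda$. Since $Z\le(L+D)\delta$ and $\mathbb EZ=2L\delta$,
$$\sum_{i=L}^{L+D-1}\Pr[Z>i\delta]\ge\frac1\delta\int_{L\delta}^{(L+D)\delta}\Pr[Z>z]\,dz=\frac{\mathbb E(Z-L\delta)^+}{\delta}\ge L.$$
By independence, $\theta$ is bad with probability at most $e^{-L}\le s/N$. Fix an outcome with at most $s$ bad states, and choose $x^1$ for those states. Define
$$x=\frac1W\Big(x^0+x^1+\sum_{i=L}^{L+D-1}\frac{\pi_i}{i}\Big),\qquad W=2+\sum_{i=L}^{L+D-1}\frac1i\le3+\ln\Big(1+\frac DL\Big).$$
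This is a response matrix. Every state falls into one of three cases.

- If $u_\theta>(L+D)\delta_\theta$, then $F_\theta(x^0)\ge\delta_\theta$.
- If $\theta$ is bad, then $F_\theta(x^1)=u_\theta\ge\delta_\theta$.
- Otherwise, $F_\theta(\pi_i)/i>\delta_\theta$ for some $i$.

On nonnegative matrices, $F_\theta$ is monotone and positively homogeneous. Hence
$$F_\theta(x)\ge\frac{\delta_\theta}{W}=\frac{V_\theta(\lambda)}{2LW}\qquad\text{for all }\theta.$$

Put $m'=\lfloor m/s\rfloor$ and $N'=\lfloor N/s\rfloor$, both at least $2$. Then $D\le2\min\{m',N'\}$ and $\ln N'\le L=O(\ln N')$. It follows that $\min\{k,D,2LW\}=O(\Gamma)$, so one of $y$, $x^0$ and $x$ has the claimed guarantee.

**Derandomization.** If $\lambda$ is a product distribution, then
$$\Pr[V_\theta(\pi)\le z]=\prod_h\Pr[r_\theta(h,\pi(h))\le z].$$
This identity lets us compute $V_\theta(\lambda)$ in polynomial time. It also gives the expected number of bad states conditional on any partial assignment of the $kD$ independent variables $\pi_i(h)$. Fix these variables one at a time, each to a value minimizing that expectation. The final number of bad states is at most $s$. ∎

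### B.2 Proof of Lemma 6.1

For $\beta=1$, run Hedge over the $m^k$ policies. The gain of $\pi$ in a batch is $\sum_tV_{\theta_t}(\pi)\le B'$, so the bound in Appendix C applies directly.

For $\beta=1-1/e$, run one copy of Hedge over $\mathcal A_A$ for each $h$. Let $y_t(h,\cdot)$ be its current distribution, and let $\lambda_t$ be the product of these distributions. Define
$$Y_t(z)=\sum_{h,a}y_t(h,a)\,\mathbf 1\{r_{\theta_t}(h,a)>z\}.$$
Let $z_t$ be the least $z\ge0$ with $Y_t(z)\le1$, and put $g_t(h,a)=(r_{\theta_t}(h,a)-z_t)^+\le u_{\theta_t}$. After each batch, copy $h$ receives the sum of the vectors $g_t(h,\cdot)$ over that batch.

By independence,
$$\Pr_{\pi\sim\lambda_t}[V_{\theta_t}(\pi)>z]\ge1-e^{-Y_t(z)}\ge\beta\min\{1,Y_t(z)\}.$$
Integrating over $z\ge0$ gives $V_{\theta_t}(\lambda_t)\ge\beta(z_t+\langle y_t,g_t\rangle)$. On the other hand, every policy satisfies $V_{\theta_t}(\pi)\le z_t+\sum_hg_t(h,\pi(h))$. Summing the $k$ Hedge guarantees against an optimal policy yields
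$$\sum_t\big(z_t+\langle y_t,g_t\rangle\big)\ge(1-\varepsilon)\,\mathrm{OPT}-B'k\ln m/\varepsilon.$$
Multiplying by $\beta$ proves the claim. ∎

### B.3 Proof of Proposition 6.2

**Synchronization.** Each ordinary play of $1$ multiplies $\Phi$ by more than $1+\varepsilon$. After $\ell$ consecutive such plays, $\Phi\ge(1+\varepsilon)^\ell/T\ge1$, and no further one can follow. Every announcement begins with $0$, and the assistant restarts its count after the encoding. It therefore detects exactly the true announcements, and holds the correct matrix in every ordinary round.

For every round $t$, including announcement rounds, put $f_t=F_{\theta_t}(x)$, where $x$ is the matrix of that epoch. Let $P$ be the sum of $f_t$ over ordinary rounds that are not skips. The assistant's coins are fresh, so the expected total reward is at least $\mathbb EP$. The remaining bounds hold on every realization.

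**Skips.** At a skip, $f_t\le1/T+\varepsilon S$, where $S$ is the sum of the values $f$ over the preceding ordinary run of ones. Each run is charged at most once. Hence the skipped values sum to at most $1+\varepsilon P$.

**Announcements.** A uniformly random policy has expected value at least $u_\theta/m$ in state $\theta$, so $\sum_tu_{\theta_t}\le m\,\mathrm{OPT}$. There are thus at most $1+m\,\mathrm{OPT}/B$ epochs, and at most $d+\varepsilon\,\mathrm{OPT}$ announcement rounds.

**Learning.** In each epoch, the values $u_{\theta_t}$ sum to at most $B'=d+B+1$. Lemma 6.1 and the rounding guarantee give
$$\sum_{t=1}^Tf_t\ge\eta\beta(1-\varepsilon)\,\mathrm{OPT}-B'k\ln m/\varepsilon-1.$$
Subtracting the skips and announcement rounds, we obtain
$$(1+\varepsilon)P\ge(\eta\beta-2\varepsilon)\,\mathrm{OPT}-\Delta,\qquad\Delta=B'k\ln m/\varepsilon+d+2.$$
Since $(1+\varepsilon)(\eta\beta-3\varepsilon)\le\eta\beta-2\varepsilon$, it follows that $P\ge(\eta\beta-3\varepsilon)\mathrm{OPT}-\Delta$. Finally, $d=O(km\,\varepsilon^{-1}\log(mT))$ and $B'=O(dm/\varepsilon)$, which gives the stated bound on $\Delta$. ∎

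### B.4 The Threshold of the Guessing Game

**Proposition B.1.** If $\mathcal A_A=\Theta$, $r_\theta(h,a)=\mathbf 1\{a=\theta\}$ and $N>k$, then $\rho(G)=(k+1)/(2k)$.

*Proof.* The upper bound is the argument of Ananthakrishnan et al. [2026]. Fix $k+1$ states, and let the image of $\pi\sim\lambda$ be a uniformly random $k$-subset of them. Each of these states has $V_\theta(\lambda)=k/(k+1)$. For any $x$, two of them share a best row, so one has $F_\theta(x)\le1/2$.

For the lower bound, fix any $\lambda$. The numbers $v_\theta=V_\theta(\lambda)$ lie in $[0,1]$ and sum to at most $k$. Following Graham [1969], assign the positive ones in decreasing order, each to the row with the least current load. The first $k$ go to distinct rows. Any later number $v$ is at most $k/(k+1)$, and joins a row of load at most $(k-v)/k$. Every load is therefore at most
$$1+\frac{k}{k+1}\cdot\frac{k-1}{k}=\frac{2k}{k+1}.$$
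Each state can thus receive probability $v_\theta(k+1)/(2k)$ in its assigned row. ∎

## Appendix C. Results from Previous Work

**Hedge [Freund and Schapire, 1997].** Let $g_1,g_2,\ldots\in[0,B]^n$ and $\varepsilon\in(0,1)$. Set $p_j(a)\propto\exp\big(\frac\varepsilon B\sum_{i<j}g_i(a)\big)$. Then, for every finite sequence,
$$\sum_j\langle p_j,g_j\rangle\ge(1-\varepsilon)\max_a\sum_jg_j(a)-\frac{B\ln n}{\varepsilon}.$$
This form follows because the logarithm of the total weight grows by at most $(e^\varepsilon-1)\langle p_j,g_j\rangle/B$ in step $j$, and $1-\varepsilon\le\varepsilon/(e^\varepsilon-1)\le1$.

**Harris's inequality [Harris, 1960].** Under a product measure on $\{0,1\}^n$, decreasing events $A_1,\dots,A_r$ satisfy $\Pr[\bigcap_iA_i]\ge\prod_i\Pr[A_i]$.

**Cantelli's inequality.** If $X$ has variance $\sigma^2$ and $w>0$, then $\Pr[X\ge\mathbb EX+w]\le\sigma^2/(\sigma^2+w^2)$.

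**Chernoff bound.** A binomial variable $X$ satisfies $\Pr[X<\mathbb EX/2]\le e^{-\mathbb EX/8}$.

**Pinsker's inequality.** For distributions $P,Q$ and any function $f$ with values in $[0,1]$, we have $|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
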